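# Multiple Granularity Online Control of Metric Cloudlet Networks under Arbitrary Cloudlet Prices and Switching Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiao, Pu, Wang, Lin and Li posed the problem of switching cloudlets, and the servers inside them, on and off online under hard capacities. Their competitive ratio grows at least linearly with the total capacity and with the range of the prices. For $n$ cloudlets with metric delays, we give a randomized polynomial-time algorithm whose ratio against an oblivious adversary is $O(\log N\,(\log\rho+\log\log4\Gamma))$. Here $N\le n(1+\log C_{\max})$, and $C_{\max}$ is the largest capacity. The known parameter $\rho$ bounds how much two servers differ in speed, in switching cost, and in price within one time slot. The parameter $\Gamma$ bounds how much larger a cloudlet is than one with at least half its switching cost. The ratio does not depend on the horizon, the workload, the cloudlet prices, or the variation of prices over time. For bounded $\rho$ and $\Gamma$ and $C_{\max}\le2^n$ it is $O(\log n)$, which is optimal. Server prices may be arbitrary too if each cloudlet's non-IT cost is at least a constant fraction of its peak IT cost. The main tool is an online rounding rule that preserves switching costs of arbitrarily different magnitudes.**

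## I. Introduction

An edge operator saves energy by switching off idle servers. It saves more by switching off whole cloudlets, whose cooling and power equipment cannot be partly shut down. Both actions incur switching costs, and both push workload to more distant cloudlets. Jiao et al. [1] formulated this trade-off as the multiple granularity control problem. They sought integral online decisions that respect all capacities and remain competitive however prices and workloads evolve.

Their algorithm solves a regularized relaxation and rounds it afresh in every time slot. Its ratio is a product $r_1r_2$. The factor $r_1$ exceeds the total capacity of the network. The factor $r_2$ exceeds the ratio between the highest and lowest price of any cloudlet. The guarantee thus disappears when a price approaches zero.

Other known methods do not close this gap. Integral algorithms for heterogeneous data centers have ratios linear in the number of server types, and handle one granularity without delays [3]. Logarithmic ratios are known for fractional decisions [4], [6], but the associated randomized roundings for covering problems lose a second logarithm [4], [5], [7]. For facility location this happens even without capacities and with equal switching costs [7].

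We show that one logarithm suffices for a broad class of heterogeneous networks. For metric delays we prove the ratio
$$O\big(\log N\,(\log\rho+\log\log4\Gamma)\big),$$
with the parameters described in the abstract and defined precisely below. The parameter $\Gamma$ is bounded if capacities are comparable, whatever the switching costs. It is also bounded if switching costs grow like a fixed positive power of the capacities, however widely the capacities range. The bound has three consequences.

- If $\rho$ and $\Gamma$ are bounded and $C_{\max}\le2^n$, the optimal ratio is $\Theta(\log n)$. Every cloudlet may follow its own unbounded price sequence.
- If the full-load Power Usage Effectiveness (PUE) is bounded away from 1, server prices can be left out of $\rho$. Such inefficiency is the premise of [1]. In that regime the ratio is independent of all prices.
- Online metric facility location with hard capacities, start-up costs, arbitrary operating prices and demand that is rerouted in every slot has ratio $O(\log n\log\log4\Gamma)$.

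The dependence on $\rho$ cannot be removed in general. For $n^2\le\rho\le2^{\sqrt n}$, the product $\log n\log\rho$ is optimal up to a factor $O(\log\log\rho)$.

Unlike [1], we need the delays to form a metric, as the geographical distances in its experiments do. We also compare against the integral optimum, not against a linear relaxation.

## II. Models and Problem Formulation

### A. System Models

**Cloudlets and Delay.** There are $n\ge2$ cloudlets $\mathcal I$ and a set $\mathcal J$ of access points. The delays $d_{ij}$ come from a metric on $\mathcal I\cup\mathcal J$, with zero distances allowed. Cloudlet $i$ has $C_i\ge1$ servers. Each processes $u_i>0$ units of workload per slot; this is $1/R_i$ in [1].

**Workload and Costs.** In slot $t=1,\dots,T$, access point $j$ has workload $\lambda_{jt}$, where $\sum_j\lambda_{jt}\le\sum_iu_iC_i$. Running a server at $i$ costs $p^s_{it}$, and running the cloudlet itself costs $p^b_{it}$. Switching them on costs $c^s_i$ and $c^b_i$. All data are nonnegative rationals. The workloads and prices of a slot are revealed when it begins.

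**Parameters.** The algorithm is given a number $\rho\ge1$ such that, for all $i,i',t$,
$$u_i\le\rho u_{i'},\qquad c^s_i\le\rho c^s_{i'},\qquad p^s_{it}\le\rho p^s_{i't}.$$
Prices in different slots are never compared. We also set
$$\Gamma=\max\{C_i/C_{i'}:\ c^b_i\le2c^b_{i'}\}.$$
We write $\log$ for the binary logarithm.

### B. Problem Formulation

With $y_{i0}=z_{i0}=0$, the problem of [1] is
$$
\begin{aligned}
\min\ &\sum_{t,i,j}d_{ij}x_{ijt}+\sum_{t,i}\Big(p^s_{it}y_{it}+c^s_i(y_{it}-y_{i,t-1})^++p^b_{it}z_{it}+c^b_i(z_{it}-z_{i,t-1})^+\Big)\\
\text{s.t. }&\sum_ix_{ijt}\ge\lambda_{jt},\qquad\sum_jx_{ijt}\le u_iy_{it},\qquad y_{it}\le C_iz_{it},\\
&x_{ijt}\ge0,\qquad y_{it}\in\mathbb Z_{\ge0},\qquad z_{it}\in\{0,1\}.
\end{aligned}\tag{1}
$$
Let $(x^*,y^*,z^*)$ be an optimal solution, of cost $\mathrm{OPT}$. An online algorithm is $r$-competitive if its decisions are always feasible and its expected cost is at most $r\cdot\mathrm{OPT}$ on every input fixed in advance.

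## III. Algorithm Design

### A. Challenges and Idea

**Algorithmic Challenges.** Three steps each threaten to lose a logarithm: simplifying the metric, deciding fractionally online, and rounding. The rounding is the hardest. Cheap cloudlets can change the fractional solution often at little cost, and these changes must not cause expensive cloudlets to restart. A large cloudlet also cannot be replaced by a small one, and closing a cloudlet shuts down its servers.

**Algorithmic Idea.** We embed the delays into a random tree and maintain fractional leases of cloudlets and servers. The embedding loses a logarithm only on the optimum's delay. The fractional step loses one only on its other costs. The two losses therefore add.

We then round on the line formed by the leaves of the tree. Each increment of a cloudlet lease receives a permanent random rank. Whether it is bought depends only on increments whose rounded switching cost is at least as large. Finally, we sample servers and repair local shortages inside cloudlets that are already on.

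### B. Proposed Algorithms

**The Tree.** Move the workload of every access point to its nearest cloudlet. This costs at most $\mathrm{OPT}$, and it at most doubles the delay of any routing.

By [10], one can sample in polynomial time an ultrametric $d'\ge d$ on $\mathcal I$ with $\mathbb E\,d'_{ii'}=O(\log n)\,d_{ii'}$. It is described by a laminar family of at most $2n$ *clusters* $V$ with lengths $\omega_V\ge0$, such that
$$d'_{ii'}=\sum_{V:\ i\in V,\ i'\notin V}\omega_V.$$
We set $\omega_{\mathcal I}=\infty$, with $\infty\cdot0=0$. We number the cloudlets so that every cluster is an interval.

Let $D_V$ be the current workload in $V$, and let $\sigma_V(y)=(D_V-\sum_{i\in V}u_iy_i)^+$. The cheapest routing under $d'$ costs
$$\sum_V\omega_V\sigma_V(y).\tag{2}$$
Indeed, at least $\sigma_V(y)$ units must leave $V$. Serving workload greedily from the smallest clusters upward attains all these bounds at once.

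**Levels.** Let $s_i=\lfloor\log C_i\rfloor$. The *levels* of cloudlet $i$ are the server counts $l_{ik}=\lfloor C_i/2^{s_i-k}\rfloor$ for $0\le k\le s_i$. With $l_{i,-1}=0$, they satisfy
$$2l_{i,k-1}\le l_{ik}\le2l_{i,k-1}+1.$$

The *class* of a level is $\lfloor\log(u_il_{ik})\rfloor$. Its *weight* $\gamma_{ik}$ is $\max\{c^b_i,c^s_il_{ik}\}$ rounded up to an integer power of two, with zero left unchanged. A level is a *carrier* if it is the highest level of its cloudlet with that weight.

Let $N$ be the total number of carriers. Then $n\le N\le n(1+\log C_{\max})$, and $N=n$ if $c^s_iC_i\le c^b_i$ for all $i$. Put
$$g=1+\lceil\log(3\rho^2\Gamma)\rceil,\qquad K=\lceil1+4\ln g+6\ln\rho\rceil.$$

**Leases.** Consider prices $p_t$ with partial sums $P_t$, and a *spacing* $\gamma\ge0$. Mark slot $t$ if $(P_{t-1},P_t]$ contains a multiple of $\gamma$. If $\gamma=0$, mark every slot. Each marked slot is a *lease* with *fee* $\gamma+p_t$. Each maximal run of unmarked slots is a lease with fee $2\gamma$. The fee $\varphi_L$ of a lease $L$ is known when it begins, although its end is not.

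We use this construction three times.

- Every level $(i,k)$ has *server leases*, from prices $l_{ik}p^s_{it}$ and spacing $l_{ik}c^s_i$.
- Every carrier $(i,k)$ has *cloudlet leases*, from prices $p^b_{it}$ and spacing $\gamma_{ik}$.
- The *epochs* come from prices $\max_ip^s_{it}$ and spacing $\max_ic^s_i$.

**Fractional Decisions.** Every server or cloudlet lease $L$ has a nondecreasing *mass* $m_L$. Let $w_{ik}$ be the mass of the current server lease of $(i,k)$. Let $Z_{ik}$ be the total mass of the current cloudlet leases of the carriers $(i,k')$ with $k'\ge k$. Put $\mu_{ik}=\min\{w_{ik},Z_{ik}\}$.

The *baseline* $b_i$ is the largest $l_{ik}$ with $\mu_{ik}\ge1$, or $0$ if there is none. The residual workload of a cluster is $r_V=D_V-\sum_{i\in V}u_ib_i$. If $r_V>0$, define for $i\in V$ and $l_{ik}>b_i$
$$a_{ik}=\frac{\min\{r_V,u_i(l_{ik}-b_i)\}-\min\{r_V,u_i(l_{i,k-1}-b_i)\}}{r_V}.$$
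All other $a_{ik}$ are zero, so $\sum_ka_{ik}\le1$. These are knapsack-cover coefficients in the sense of [13].

Each cluster has a dual variable $\alpha_V$. We call $V$ *active* if
$$r_V>0,\qquad\alpha_V<\omega_Vr_V,\qquad\sum_{i,k}a_{ik}\mu_{ik}<200.$$

> **Algorithm 1: Fractional update in slot $t$**
>
> 1. Give every lease that begins now mass $0$, or mass $1$ if its fee is zero. Set all $\alpha_V=0$.
> 2. While some cluster $V$ is active, perform steps 3–5.
> 3. For each $(i,k)$, credit $a_{ik}$ to its server lease if $w_{ik}\le Z_{ik}$. Otherwise credit $a_{ik}$ to every lease counted in $Z_{ik}$. Let $a_L$ be the total credit of $L$ in this iteration.
> 4. Let $\eta=\min\{\omega_Vr_V-\alpha_V,\ \min_{a_L>0}\varphi_L/a_L\}$.
> 5. Add $\eta$ to $\alpha_V$. For each $L$ with $a_L>0$, add $(m_L+1/N)\,a_L\eta/\varphi_L$ to $m_L$.

The rounding uses the values at the end of Algorithm 1. Cloudlet $i$ is *committed* if $Z_{is_i}\ge1$, and *full* if $b_i=C_i$. A full cloudlet is committed. A cloudlet that is not full has $b_i\le C_i/2$.

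**Rounding Cloudlets.** At every uncommitted cloudlet, the mass that a cloudlet lease gained in this slot becomes at most three *atoms*, each of mass at most 1. An atom inherits the class and weight of its carrier. It is *live* until its lease ends or its cloudlet becomes committed. Atoms are placed on a line, ordered by cloudlet and then by creation.

Each atom $e$ draws an independent uniform $U_e\in(0,1]$ once. Its *rank* is the least integer $\ell\ge0$ with $U_e\le K4^\ell m_e$.

Let $\mathcal A(\gamma,s)$ be the ordered list of live atoms of weight at least $\gamma$ and class at least $s$. A *gap* is a maximal interval of this list that contains no bought atom.

> **Algorithm 2: Buying atoms in slot $t$**
>
> 1. Scan the live unbought atoms by decreasing weight, breaking ties by increasing rank.
> 2. Let the scanned atom $e$ have weight $\gamma$ and rank $\ell$. Buy it if, for some $s$ not exceeding its class, its current gap in $\mathcal A(\gamma,s)$ has mass at least $1-2^{-\ell}$.

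**Rounding Servers.** Each cloudlet draws an independent uniform $\theta_i\in(0,1]$ once. Level $(i,k)$ is *drawn* while $K\mu_{ik}\ge\theta_i$. Put $\nu_{ik}=\min\{1,\mu_{ik}\}$ if $i$ is not full, and $\nu_{ik}=0$ otherwise.

Let $\kappa$ range over the integers from the smallest class $\kappa_0$ to the largest class. Put $\nu^\kappa_i=\nu_{ik}$, where $k$ is the lowest level of $i$ of class at least $\kappa$. If there is no such level, put $\nu_i^\kappa=0$.

Cloudlet $i$ *offers* $\kappa$ if it is not full and one of the following holds:

- it is committed and $u_iC_i\ge2^\kappa$;
- it has a bought live atom of class at least $\kappa$.

A *$\kappa$-token* is a request for $2^\kappa$ extra units of capacity. Cloudlet $i$ is *$\kappa$-covered* if $K\nu^\kappa_i\ge\theta_i$ or it holds a $\kappa$-token.

> **Algorithm 3: Integral decisions in slot $t$**
>
> 1. If an epoch begins, remove all tokens. Otherwise remove every $\kappa$-token whose cloudlet no longer offers $\kappa$.
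> 2. For each $\kappa$, repeat the following while possible. Take a minimal interval of cloudlets with $\nu^\kappa$-mass at least 5 and no $\kappa$-covered cloudlet. Split it into three consecutive parts of mass at least 1. Place a $\kappa$-token at a cloudlet of the middle part that offers $\kappa$.
> 3. Let $v_{it}=\lceil2^\kappa/u_i\rceil$ for the largest $\kappa$ such that $i$ holds a $\kappa$-token, or $v_{it}=0$ if it holds none.
> 4. Set $y_{it}=\min\{C_i,\ v_{it}+2\sum_{k\text{ drawn}}l_{ik}\}$.
> 5. Set $z_{it}=1$ exactly when $KZ_{i0}\ge\theta_i$ or $i$ has a bought live atom.
> 6. Distribute the workload by a minimum-cost flow.

The online algorithm runs Algorithms 1, 2 and 3 in every slot.

## IV. Performance Analysis

Let $F=\sum_L\varphi_Lm_L$, summed over all server and cloudlet leases with their final masses. Let $\Lambda$ be the sum of the final values of $\alpha_V$ over all clusters and slots. We prove the chain
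$$\mathbb E[\text{cost}]\ \le\ \mathrm{OPT}+O(K)\,\mathbb E[\Lambda]\ \le\ O(K\log N)\,\mathrm{OPT}.\tag{3}$$
Section IV-A proves the second inequality and Section IV-B the first. All hidden constants are absolute.

### A. Competitiveness of the Fractional Step

**Lemma 1.** *Consider the leases for prices $p_t$ and spacing $\gamma$.*

*(a) The fee of a lease is at least $\gamma$ plus the total price of its slots.*

*(b) The leases that meet an interval $Q$ of slots have total fee at most $5(\gamma+p(Q))$, where $p(Q)=\sum_{t\in Q}p_t$.*

*(c) If the spacing is multiplied by a positive integer, every old lease lies inside a new one.*

*Proof.* The case $\gamma=0$ is immediate. Otherwise an unmarked run has total price below $\gamma$, which gives (a).

The interval $Q$ contains at most $p(Q)/\gamma+1$ marked slots and meets at most $p(Q)/\gamma+2$ unmarked runs. Their fees sum to at most $4p(Q)+5\gamma$, which gives (b).

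For (c), every slot marked under the new spacing was marked under the old one. □

**Lemma 2.** *There is a set $\mathcal L^*$ of leases, of total fee $O(\mathrm{OPT})$, with the following property. Whenever $y^*_{it}>l_{i,k-1}$, it contains the current server lease of $(i,k)$ and the current cloudlet lease of some carrier $(i,k')$ with $k'\ge k$.*

*Proof.* Fix a cloudlet $i$.

**Step 1: Server leases.** All levels of $i$ partition time in the same way. For a part $E$, let $\varphi_E$ be the fee per server and let $Y_E=\max_{t\in E}y^*_{it}$. Apply Lemma 1(b) to the maximal runs of $\{t:y^*_{it}\ge h\}$ for $h=1,2,\dots$. This shows that $\sum_E\varphi_EY_E$ is at most five times the optimum's server cost at $i$.

In each $E$, take the levels with $l_{i,k-1}<Y_E$. They sum to at most $4Y_E$.

**Step 2: Cloudlet leases.** Maintain a reference value $h$, initially 0. Whenever $y^*_{it}\notin[h/4,h]$, start a new segment and reset $h=2y^*_{it}$. Between consecutive resets, $y_i^*$ changes by at least a quarter of the new $h$. The values of $h$ over all segments therefore sum to at most $8\sum_t(y^*_{it}-y^*_{i,t-1})^+$.

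For each segment $Q$ with $h>0$, take the lowest level $l\ge\min\{h,C_i\}$, so that $l\le2h$. Take the carrier with the same weight, and include its leases that meet $Q$. Note that $z^*_{it}=1$ throughout $Q$.

All segments with $c^s_il\le c^b_i$ use one carrier, of weight at most $2c^b_i$. Apply Lemma 1(b) to the maximal runs of $z^*_{it}=1$. These leases cost at most ten times the optimum's cloudlet cost at $i$.

Every other segment uses a weight of at most $4hc^s_i$, and so costs at most $5(4hc^s_i+\sum_{t\in Q}p^b_{it})$. Summing over segments and cloudlets proves the lemma. □

**Theorem 1.** *Algorithm 1 makes polynomially many iterations per slot. Moreover, $F\le201\Lambda$ and $\mathbb E[\Lambda]=O(\log N)\,\mathrm{OPT}$.*

*Proof.* If $a_{ik}>0$, then $\mu_{ik}<1$. Every lease with $a_L>0$ therefore has mass below 1 and a positive fee. If $\mathcal I$ is active, some cloudlet is not full, so such a lease exists. Hence $\eta$ is always finite.

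Each iteration either doubles $m_L+1/N$ for a lease of mass below 1, or makes $\alpha_V\ge\omega_Vr_V$ for the rest of the slot. This bounds the number of iterations.

In each iteration, $\sum_La_Lm_L=\sum_{i,k}a_{ik}\mu_{ik}<200$ and $\sum_La_L\le N$. Thus $F$ grows by at most $201\eta$.

Since $1+x\ge2^x$ on $[0,1]$, an iteration multiplies $m_L+1/N$ by at least $2^{a_L\eta/\varphi_L}$. This quantity never exceeds $2+2/N$. So for every lease,
$$\sum_{\text{iterations}}a_L\eta\le\varphi_L\log(2N+2).\tag{4}$$

Consider an iteration on $V$ with $r_V\ge2\sigma_V(y^*)$. Then $\sum_{i\in V}u_i(y^*_{it}-b_i)^+\ge r_V/2$. By Lemma 2,
$$\sum_{L\in\mathcal L^*}a_L\ \ge\ \sum_{i\in V}\frac{\min\{r_V,\,u_i(y^*_{it}-b_i)^+\}}{r_V}\ \ge\ \frac12.$$
By (4), these iterations contribute $O(\log N)\,\mathrm{OPT}$ to $\Lambda$.

After any other iteration on $V$, we have $\alpha_V\le2\omega_V\sigma_V(y^*)$. By (2), those iterations contribute at most twice the optimum's delay under $d'$. Its expectation is $O(\log n)\,\mathrm{OPT}$. □

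### B. Rounding Loss

Fix the tree. All masses and atoms are now deterministic, and only the $U_e$ and $\theta_i$ are random.

**A Counting Lemma.** Consider any finite family of atoms. Each has a distinct position, an interval of slots in which it is live, a weight, and a mass at most 1.

A *window* is the set of atoms live in one slot within an interval of positions, provided that its mass lies in $[1/2,6]$. A *box* of a set $Q$ of atoms is a subset of $Q$ cut out by five one-sided bounds: two on the position, and one each on the first slot, the last slot and the weight.

The next lemma lets us take union bounds whose size depends on the mass alone, and not on $n$ or $T$.

**Lemma 3.** *(a) If the family has total mass $M$, there are $O(M)$ sets of atoms, called cells, such that each has mass at most 23 and every window lies in a cell.*

*(b) Let $Q$ have mass at most 23, and let $0<\delta\le1$. There are $O(\delta^{-5})$ subsets of $Q$, called cores, such that each has mass at least $\delta/2$ and every box of $Q$ of mass at least $\delta$ contains a core.*

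*Proof.* (a) Process the slots in order, maintaining intervals of positions called *frames*. A frame is closed as soon as the births and deaths inside it since its opening have total mass above $1/4$.

In each slot, after closing frames, repeat the following while some window lies in no open frame. Call the interval spanned by this window a *seed*. Extend it on each side until the extension has live mass at least 7, or to infinity if this never happens. Open the result as a frame.

A frame has live mass at most 22 when it opens. Its cell consists of its atoms that are live at some time while it is open, and has mass at most 23. Every window lies in a cell.

Seeds of simultaneously open frames are disjoint. Otherwise the later seed would meet the earlier seed and leave its frame. It would then contain a whole finite extension, whose live mass is still above 6.

The seed of each open frame has live mass at least $1/4$. The open frames through a given position are covered by two of them, so their union has live mass at most 46. Hence at most 184 open frames contain any position.

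Every frame is eventually closed, since all atoms eventually die. Charge it to the births and deaths that closed it. All births and deaths have total mass $2M$, so there are at most $184\cdot4\cdot2M$ frames.

(b) Each of the five bounds defines a chain of subsets of $Q$. For every multiple of $\delta/10$, keep the smallest member of the chain with at least that mass, if there is one. Every member then contains a kept member and exceeds it in mass by less than $\delta/10$.

The cores are the intersections of five kept members, one from each chain, that have mass at least $\delta/2$. □

**Rounding Cloudlets.** We first show that few lists matter for each weight.

**Lemma 4.** *For each weight $\gamma$, the atoms of weight $\gamma$ need to test at most $g$ values of $s$ in Algorithm 2. These values are the same in all slots.*

*Proof.* Let $(i,k)$ and $(i',k')$ be carriers with $\gamma_{ik}\le\gamma_{i'k'}$. Both $c^b_i$ and $c^s_il_{ik}$ are at most $\gamma_{i'k'}$. There are three cases.

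- If $k'<s_{i'}$, the next level has a larger weight. So $\gamma_{i'k'}<c^s_{i'}l_{i',k'+1}\le3c^s_{i'}l_{i'k'}$, which gives $l_{ik}\le3\rho\,l_{i'k'}$.
- If $k'=s_{i'}$ and $c^s_{i'}C_{i'}>c^b_{i'}$, then $\gamma_{i'k'}\le2c^s_{i'}C_{i'}$. This gives $l_{ik}\le2\rho\,l_{i'k'}$.
- Otherwise $c^b_i\le2c^b_{i'}$, so $l_{ik}\le C_i\le\Gamma l_{i'k'}$.

In all cases $u_il_{ik}\le3\rho^2\Gamma\,u_{i'}l_{i'k'}$.

Let $s^*$ be the least class of a carrier of weight at least $\gamma$. Atoms of weight $\gamma$ then have class at most $s^*+g-1$. All values $s\le s^*$ give the same list. □

**Lemma 5.** *Algorithm 2 has the following properties.*

*(a) After each scan, every interval in which the live atoms of class at least $s$ have mass at least 1 contains a bought live atom of class at least $s$.*

*(b) The expected total weight of the bought atoms is $O(K)\sum_e\gamma_em_e$.*

*(c) An atom $e$ that lives for one slot is bought with probability $O(Km_e)$.*

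*Proof.* For (a), suppose that none of these atoms is bought. Take one of least weight $\gamma$. When it was scanned, its gap in $\mathcal A(\gamma,s)$ contained them all, so it was bought. This is a contradiction.

An atom has rank 0 with probability at most $Km_e$. For (b) and (c) it therefore suffices to consider positive ranks.

**Step 1: Every purchase has a witness.** Suppose that $e$, of weight $\gamma$ and rank $\ell\ge1$, is bought because of its gap in $\mathcal A(\gamma,s)$. Grow an interval $X$ from $e$ inside this gap until its mass first reaches $1-2^{-\ell}$. Its mass lies in $[1/2,2]$. Define
$$W=\big\{f\in X:\ m(\{f'\in X:\gamma_{f'}\ge\gamma_f\})\ge1-2^{1-\ell}\big\}.$$
The set $W$ consists of the atoms of $X$ up to some weight. Also $m(X\setminus W)\le1-2^{1-\ell}$, so $m(W)\ge2^{-\ell}$.

We claim that every $f\in W$ has rank at least $\ell$. Otherwise $f$ was scanned before $e$ in this slot. Its gap in $\mathcal A(\gamma_f,s)$ then contained all atoms of $X$ of weight at least $\gamma_f$. That gap had mass at least $1-2^{1-\ell}$, so $f$ was bought. This is impossible, since $f$ lies in the gap of $e$.

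**Step 2: Witnesses are unlikely.** Fix $e$ and $s$. Fix also a set $Q$ of mass at most 23, consisting of atoms of weight at least $\gamma$ and class at least $s$.

If $X\subseteq Q$, then $W$ is a box of $Q$. By Lemma 3(b) with $\delta=2^{-\ell}$, it contains one of $O(32^\ell)$ fixed cores $B$, each of mass at least $2^{-\ell-1}$.

Atom $e$ has rank $\ell$ with probability at most $K4^\ell m_e$, and can have this rank only if $K4^{\ell-1}m_e<1$. Independently, all atoms of $B\setminus\{e\}$ have rank at least $\ell$ with probability at most
$$\exp\big(-K4^{\ell-1}(2^{-\ell-1}-m_e)\big)\le\exp(1-K2^{\ell-3}).$$
The probability that $e$ is ever bought with positive rank, through $s$ and with $X\subseteq Q$, is thus at most
$$Km_e\sum_{\ell\ge1}O(128^\ell)\exp(1-K2^{\ell-3})=O\big(Km_e\exp(-K/4)\big)=O(Km_e/g).\tag{5}$$

**Step 3: Summing.** Let $M_\gamma$ be the total mass of all atoms of weight at least $\gamma$. For each of the $g$ values of $s$, apply Lemma 3(a) to the atoms of weight at least $\gamma$ and class at least $s$. The set $X$ is a window of this family, so it lies in one of $O(M_\gamma)$ cells.

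Sum (5) over $s$, over the cells, and over the atoms of weight $\gamma$ in each cell. In expectation, $O(KM_\gamma)$ atoms of weight exactly $\gamma$ are bought. Positive weights are powers of two, so $\sum_\gamma\gamma M_\gamma\le2\sum_e\gamma_em_e$. This proves (b).

For (c), let $Q$ be the union of the intervals of $\mathcal A(\gamma,s)$, in the only slot of $e$, that contain $e$ and have mass at most 2. Then $m(Q)\le4$. Sum (5) over the $g$ values of $s$. □

**Feasibility and Delay.**

**Lemma 6.** *Algorithm 3 is well defined and its decisions are always feasible. Its total delay is at most $\mathrm{OPT}+\Lambda$.*

*Proof.* **Step 1: Tokens can be placed.** The split into three parts exists because every $\nu^\kappa_i$ is at most 1. If the middle part has a committed cloudlet with $\nu^\kappa_i>0$, that cloudlet offers $\kappa$.

Otherwise all its mass lies at uncommitted cloudlets. Commitment lasts until the lease of the top carrier ends. By Lemma 1(c), all cloudlet leases of that cloudlet end then. So the live atoms of an uncommitted cloudlet carry the entire mass of its current cloudlet leases.

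Since $\nu_{ik}\le Z_{ik}$, the live atoms of class at least $\kappa$ in the middle part have mass at least 1. Lemma 5(a) gives a bought one. Its cloudlet is uncommitted, hence not full, and offers $\kappa$.

A cloudlet with a token or a drawn level has $z_{it}=1$. Therefore $y_{it}\le C_iz_{it}$.

**Step 2: Capacity above the baseline.** A positive baseline is always drawn, so $y_{it}\ge\min\{C_i,2b_i\}\ge b_i$. Put $G_i=u_i(y_{it}-b_i)$.

A $\kappa$-covered cloudlet has $b_i\le C_i/2$ and $u_iC_i\ge2^\kappa$. Before truncation at $C_i$, its server count exceeds $b_i$ by at least $2^\kappa/u_i$. Hence $G_i\ge2^{\kappa-1}$.

Fix a cluster $V$, and let $n_\kappa$ be its number of $\kappa$-covered cloudlets. Using the largest such $\kappa$ at each cloudlet, and the stopping condition of step 2 of Algorithm 3, we get
$$\sum_\kappa2^\kappa n_\kappa\le4\sum_{i\in V}G_i,\qquad\sum_{i\in V}\nu^\kappa_i\le6n_\kappa+5.\tag{6}$$

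**Step 3: Every shortage is paid for.** Suppose that $\sigma_V(y)>0$, that is, $\sum_{i\in V}G_i<r_V$. We show that $\sum a_{ik}\mu_{ik}<200$. Note that $\mu_{ik}=\nu_{ik}$ whenever $a_{ik}>0$. Let $\kappa^*$ be the least integer with $\kappa^*\ge\kappa_0$ and $2^{\kappa^*}\ge6r_V$.

First consider the levels of class below $\kappa^*$. If there are any, then $2^{\kappa^*}<12r_V$. A level of class $\kappa$ has $a_{ik}\le2^{\kappa+1}/r_V$. By (6), these levels contribute at most
$$\frac1{r_V}\sum_{\kappa<\kappa^*}2^{\kappa+1}(6n_\kappa+5)\le48+120.$$

Next consider a level of class at least $\kappa^*$ with $a_{ik}>0$. We claim that $k=0$. If $k\ge1$, then $u_il_{i,k-1}\ge2r_V$. If $b_i=l_{i,k-1}$, this gives $G_i\ge2r_V$. If $b_i<l_{i,k-1}$, it gives $u_i(l_{i,k-1}-b_i)\ge r_V$ and hence $a_{ik}=0$. Both are contradictions.

These levels are therefore counted in $\nu^{\kappa^*}$. No cloudlet of $V$ is $\kappa^*$-covered, since it would have $G_i\ge3r_V$. By (6), they contribute at most 5.

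The total is below 200. Since $V$ is not active, $\alpha_V\ge\omega_Vr_V\ge\omega_V\sigma_V(y)$. This is impossible for $V=\mathcal I$, so all workload can be served.

By (2), the delay under $d'$ is at most $\Lambda$. Moving the workload to the nearest cloudlets adds at most $\mathrm{OPT}$. □

**Rounding Servers.** For sequences $f_{ikt}\ge0$ that start from zero, put
$$S(f)=\sum_{i,k,t}l_{ik}\big(p^s_{it}f_{ikt}+c^s_i(f_{ikt}-f_{ik,t-1})^+\big).$$

**Lemma 7.** *The sum of $c^s_iC_i$ over all cloudlets $i$ and all maximal periods in which $i$ is full is at most $F$. The same holds for periods in which $i$ is committed. Moreover, $S(\mu)\le2F$ and $S(\nu)\le4F$.*

*Proof.* Each such period ends together with a server or cloudlet lease of the top level. That lease has mass at least 1 and fee at least $c^s_iC_i$. This proves the first two claims.

We have $\mu_{ik}\le w_{ik}$, and a rise of $\mu_{ik}$ is at most the rise of $w_{ik}$ plus the rise of $Z_{ik}$. By Lemma 1(a), the terms involving $w$ are bounded by the server leases' part of $F$. A cloudlet lease $L$ of carrier $(i,k')$ contributes at most
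$$m_L\sum_{k\le k'}c^s_il_{ik}\le2m_L\varphi_L.$$
Hence $S(\mu)\le2F$.

The only further rises of $\nu$ occur when a cloudlet ceases to be full. Each such event costs at most $2c^s_iC_i$, so $S(\nu)\le4F$. □

**Lemma 8.** *The expected operational and switching cost of the server counts $v_{it}$ is $O(KF)$.*

*Proof.* Let $\tau_\kappa=\lceil2^\kappa/\min_iu_i\rceil$, which bounds the number of servers in a $\kappa$-token. Let $H_{\kappa,E}$ be the largest number of $\kappa$-tokens present at one time in epoch $E$.

**Step 1: Charging.** Set $v_{i,T+1}=0$, so that the total rise of $v_i$ equals its total fall. Each fall is at most the number of servers in the largest token removed.

Within an epoch, a token is removed only when its cloudlet becomes full, ceases to be committed, or loses a bought atom of at least the token's class. In the first two cases the switching cost is at most $c^s_iC_i$. In the third it is at most the atom's weight. By Lemmas 5(b) and 7, these costs total $O(KF)$ in expectation.

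By Lemma 1(a), the falls at the ends of epochs and all operational costs total at most
$$\sum_{\kappa,E}\tau_\kappa\varphi_EH_{\kappa,E}.\tag{7}$$

**Step 2: Tokens are rare.** Fix $\kappa$ and $E$. For each $i$, cut the region under the graph of $t\mapsto\nu^\kappa_{it}$, $t\in E$, horizontally at every value that the function takes. Treat each maximal horizontal piece as an atom whose mass is its thickness, ordered by cloudlet. Let $M_{\kappa,E}$ be the total mass of these pieces, and apply Lemma 3 to them with $\delta=1$.

Call a cell *bad* if one of its cores $B$ satisfies $\theta_i>Km(B_i)$ for all $i$, where $B_i$ is the part of $B$ at cloudlet $i$. A cell is bad with probability $O(\exp(-K/2))=O(\rho^{-3})$.

When a token is placed, the live pieces in its interval form a window. Assign the token to a cell containing that window. The window contains a core, and $\theta_i>K\nu^\kappa_i$ throughout the interval. So this cell is bad.

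Take two tokens that are present together and assigned to the same cell. The interval of the later token avoided the earlier one. One of its outer parts therefore lies strictly between them, and holds mass at least 1 of the cell. So at most 24 tokens of one cell are present together, and
$$\mathbb E\,H_{\kappa,E}=O(\rho^{-3}M_{\kappa,E}).$$

**Step 3: Summing.** Apply Lemma 1(b), for the epochs, to the horizontal pieces of $\nu^\kappa_i$ over the whole horizon. This gives
$$\sum_E\varphi_EM_{\kappa,E}\le5\rho\sum_{i,t}\big(p^s_{it}\nu^\kappa_{it}+c^s_i(\nu^\kappa_{it}-\nu^\kappa_{i,t-1})^+\big).$$
A level $(i,k)$ defines $\nu^\kappa_i$ for at most $2+\log\rho\le2\rho$ values of $\kappa$. Each of them has $\tau_\kappa\le2\rho\,l_{ik}$. Hence
$$\sum_{\kappa,E}\tau_\kappa\varphi_EM_{\kappa,E}\le20\rho^3S(\nu).$$
By Lemma 7, the expectation of (7) is $O(F)$. □

**Theorem 2.** *For every choice of the tree, the expected cost of the integral decisions is at most $\mathrm{OPT}+O(K)\Lambda$.*

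*Proof.* Lemma 6 bounds the delay. Operational and switching costs are subadditive under sums and maxima of schedules, and truncation at $C_i$ does not increase them. We may therefore bound the components of $y$ and $z$ separately.

For a deterministic sequence $f_t\ge0$, the indicator of $Kf_t\ge\theta_i$ has expectation at most $Kf_t$. Its expected rise is at most $K(f_t-f_{t-1})^+$. So the drawn levels cost at most $2KS(\mu)\le4KF$ in expectation. By Lemma 1(a), keeping $i$ on while $KZ_{i0}\ge\theta_i$ costs at most $KF$ in expectation, summed over all $i$.

Keeping a cloudlet on during the life of a bought atom costs at most the fee of the atom's lease. This fee is at most twice the atom's weight, plus $p^b_{it}$ if the lease is a marked slot $t$. Lemma 5(b) bounds the first terms and Lemma 5(c) the second, giving $O(KF)$.

Lemma 8 bounds the tokens. Finally, $F\le201\Lambda$ by Theorem 1. □

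Theorems 1 and 2 establish (3). Since $K=O(\log\rho+\log\log4\Gamma)$, we obtain the main result.

**Theorem 3.** *For metric delays and a known bound $\rho$, problem (1) has a randomized polynomial-time online algorithm with competitive ratio*
$$O\big(\log N\,(\log\rho+\log\log4\Gamma)\big).$$
*If $\rho$ and $\Gamma$ are bounded and $C_{\max}\le2^n$, the ratio is $O(\log n)$.*

## V. Consequences and Lower Bounds

### A. Two Special Cases

The small data centers discussed in [1] have PUEs of about 1.4 to 2.1. A full-load PUE of at least $1+\beta$ corresponds to $p^b_{it}\ge\beta C_ip^s_{it}$.

**Corollary 1.** *Suppose that delays are metric and that $p^b_{it}\ge\beta C_ip^s_{it}$ for all $i,t$, where $\beta>0$. Let $\rho_0$ bound the ratios of server speeds and of server switching costs. For otherwise arbitrary prices, there is an algorithm with ratio*
$$O\big((1+1/\beta)\log N\,(\log\rho_0+\log\log4\Gamma)\big).$$

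*Proof.* Apply Theorem 3 with all server prices set to zero. This does not increase the optimum. The true cost of any feasible schedule is at most $1+1/\beta$ times its modified cost. □

**Corollary 2.** *Online metric facility location with $n$ facilities, hard capacities, start-up costs, arbitrary operating prices, and splittable demand that is rerouted in every slot has an $O(\log n\log\log4\Gamma)$-competitive algorithm.*

*Proof.* Scale the capacities to integers, and take $u_i=1$ and $c^s_i=p^s_{it}=0$. Then $\rho=1$ and $N=n$. □

### B. Lower Bounds

Part (a) below is a standard halving argument. Part (b) transfers the following theorem of Levin [8]. For $q$ elements and $n$ sets, with $q$ large and $\log^2q\le n\le2^q$, every randomized online set cover algorithm has ratio
$$\Omega\Big(\frac{\log q\,\log n}{\log\log q+\log\log n}\Big).$$

**Theorem 4.** *The following hold for every randomized online algorithm, already with zero delays and unit capacities, so that $\Gamma=1$ and $N=n$.*

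*(a) With identical free servers, the ratio is at least $\frac12\lfloor\log n\rfloor$.*

*(b) For large $n$ and $n^2\le\rho\le2^{\sqrt n}$, the ratio is $\Omega(\log n\log\rho/\log\log\rho)$.*

*Proof.* Take $u_i=1$, $c^s_i=0$ and one unit of workload per slot.

(a) Let $h=\lfloor\log n\rfloor$ and $c^b_i=1$. Let $S_1$ be a set of $2^h$ cloudlets, and let $S_{t+1}$ be a uniformly random half of $S_t$. In slot $t\le h+1$, the cloudlet price is 0 on $S_t$ and 1 elsewhere. Then $\mathrm{OPT}=1$.

Consider a slot $t\le h$. If no cloudlet of $S_t$ is on, the algorithm pays at least 1 in that slot. Otherwise, with probability at least $1/2$, a cloudlet that it has switched on lies in $S_t\setminus S_{t+1}$. These sets are disjoint, so the expected cost is at least $h/2$.

(b) Let $q=\lfloor\rho/n\rfloor$. By the usual doubling argument [14], set costs may be taken in $[1,n]$ at a constant loss.

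Make each set a cloudlet, with its cost as $c^b_i$ and with $p^b_{it}=0$. When an element arrives, set the server price to $1/q$ at the sets containing it, and to $n$ elsewhere. The optimum of (1) is at most twice the cost of the cheapest cover. Any online schedule yields an online cover of no greater cost, since a payment of $n$ suffices to buy a covering set. Levin's theorem gives the claim. □

Part (a) shows that the $O(\log n)$ cases of Theorem 3 and of both corollaries are optimal.

## VI. Related Work

Lin et al. [2] studied online right-sizing of a homogeneous data center. Albers and Quedenfeld [3] obtained the deterministic ratio $2d+1+\epsilon$ for $d$ server types with convex load costs, and noted that rounding fractional schedules was open. Buchbinder, Chen and Naor [4] and Bhattacharya et al. [6] gave logarithmic ratios for fractional covering with movement costs. Gupta, Talwar and Wieder [5] treated matroid constraints. Buchbinder, Levin and Yang [7] maintain constant-approximate uncapacitated facility location with recourse within $O(\log n\log\Delta)$ of optimal, where $\Delta$ is the aspect ratio of the metric. Nagarajan and Williamson [12] studied uncapacitated facility leasing.

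None of these works combines hard capacities, delays and nested switching costs. The set cover lower bounds of Levin [8] and of Doron-Arad and Naor [9] show that a second logarithm, or worse, cannot be avoided for general covering constraints.

Several of our ingredients are known. Leases follow Meyerson [11], and the tree embedding is from [10]. Algorithm 1 combines multiplicative updates [14] with knapsack-cover inequalities [13], as is done for generalized caching [15]. Confining the logarithmic loss to movement costs goes back to Blum and Burch [16]. Replacing capacities by priority classes follows Chakrabarty, Grant and Könemann [17]. Sampling followed by local repair comes from Chazelle and Friedman [18]. Algorithm 2 is inspired by quasi-uniform sampling [19], [20], which Bhore, Gupta and Kumar [21] adapted to online hitting set.

Those sampling methods treat elements that never expire. Lemma 5 allows unknown expiry times and arbitrary weights, and Lemmas 6–8 extend the rounding to the second granularity.

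## VII. Conclusion

We gave an integral online algorithm for multiple granularity control with metric delays. Its ratio is independent of the horizon, the workload and the cloudlet prices. It is the optimal $\Theta(\log n)$ when $\rho$ and $\Gamma$ are bounded and $C_{\max}\le2^n$. The constants in our analysis are large, and we have not evaluated the algorithm experimentally. We do not know whether the term $\log\log4\Gamma$ is necessary.

## References

[1] L. Jiao, L. Pu, L. Wang, X. Lin, and J. Li, "Multiple granularity online control of cloudlet networks for edge computing," in *IEEE SECON*, 2018.

[2] M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska, "Dynamic right-sizing for power-proportional data centers," *IEEE/ACM Transactions on Networking*, vol. 21, no. 5, 2013.

[3] S. Albers and J. Quedenfeld, "Algorithms for right-sizing heterogeneous data centers," in *ACM SPAA*, 2021.

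[4] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *ACM-SIAM SODA*, 2014.

[5] A. Gupta, K. Talwar, and U. Wieder, "Changing bases: Multistage optimization for matroids and matchings," in *ICALP*, 2014.

[6] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," in *IEEE FOCS*, 2023.

[7] N. Buchbinder, R. Levin, and Y. Yang, "Competitively consistent clustering," in *ICML*, 2025.

[8] R. Levin, "An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover," arXiv:2609.20610, 2026.

[9] I. Doron-Arad and J. Naor, "A tight $\tilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover," arXiv:2609.12183, 2026.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *Journal of Computer and System Sciences*, vol. 69, no. 3, 2004.

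[11] A. Meyerson, "The parking permit problem," in *IEEE FOCS*, 2005.

[12] C. Nagarajan and D. P. Williamson, "Offline and online facility leasing," in *IPCO*, 2008.

[13] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *ACM-SIAM SODA*, 2000.

[14] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, "The online set cover problem," *SIAM Journal on Computing*, vol. 39, no. 2, 2009.

[15] N. Bansal, N. Buchbinder, and J. Naor, "Randomized competitive algorithms for generalized caching," in *ACM STOC*, 2008.

[16] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, vol. 39, no. 1, 2000.

[17] D. Chakrabarty, E. Grant, and J. Könemann, "On column-restricted and priority covering integer programs," in *IPCO*, 2010.

[18] B. Chazelle and J. Friedman, "A deterministic view of random sampling and its use in geometry," *Combinatorica*, vol. 10, no. 3, 1990.

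[19] K. Varadarajan, "Weighted geometric set cover via quasi-uniform sampling," in *ACM STOC*, 2010.

[20] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe, "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling," in *ACM-SIAM SODA*, 2012.

[21] S. Bhore, A. Gupta, and A. Kumar, "Improved online hitting set algorithms for structured and geometric set systems," 2026.
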